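# The number of anchor points for functions on band-limited surfaces: asymptotically sharp bounds and the gain from leaving the surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited function on a band-limited surface can be evaluated by a one-layer Dirichlet kernel network with $r$ anchor points, where $r$ is the rank of the exponential features of the surface. Zou and Jacob obtained this representation and proposed to train the anchors. We study how much width an optimal choice of anchors can save, for the exact representation of real scalar functions with cubic bandwidth. Let the surface have dimension $m\ge1$ in $n$ variables. If the anchors stay on the surface, then as the bandwidth of the functions grows, the worst-case width is asymptotic to $r$ for $m=1$, to $r/2$ for $m=2$, and to $r/(m+1)$ for $m\ge3$. This holds for every surface, including singular and reducible ones. For irreducible hypersurfaces the width is $(1+o(1))r/n$ as $n\to\infty$, uniformly in the surface and the bandwidth. Anchors that leave the surface can do much better when $m\ll n$. For a surface invariant under cyclic shifts of the coordinates, and for large enough bandwidth, the width then lies between $r/(n+1)$ and $2r/(n+1)+2n$. We also show that $\lfloor r/(m+1)\rfloor+m$ random samples with their tangent spaces determine the feature null space of any irreducible surface.

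## 1 Introduction

Many imaging methods assume that patches or frames lie on a surface in a high-dimensional space. A denoiser is then a function that has to be correct only on or near that surface. Zou and Jacob [14] made this picture precise for zero sets of trigonometric polynomials. The exponential features of such a surface span a space of some dimension $r$. They showed that $r$ random samples identify this space for an irreducible surface, and that every band-limited function on the surface is a combination of $r$ Dirichlet kernels. The centers of these kernels, called anchor points, are the hidden units of a network.

The count $r$ is optimal when the anchors are fixed in advance. However, Section 5.4 of [14] proposes to optimize them together with the weights. This raises three questions: **(a)** how many anchors on the surface are needed if they may depend on the function, **(b)** does it help to move them off the surface, and **(c)** is there a similar saving in the recovery of the surface itself?

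For a surface of dimension $m$, we show that the answer to (a) at large bandwidth is $(c_m+o(1))r$, where

$$c_m=\max\Big\{\frac1{m+1},\,2^{1-m}\Big\}=1,\ \tfrac12,\ \tfrac14,\ \tfrac15,\ \tfrac16,\ \dots\qquad(m=1,2,3,4,5,\dots).$$

On curves the count of [14] is thus optimal in the worst case, in fact up to an additive constant. From dimension three on, counting parameters gives the right answer for the worst function. On irreducible hypersurfaces in high dimensions, this remains true at every bandwidth.

For (b), we bound the width by the feature ranks of the coordinate projections of the surface. For shift-invariant surfaces at large bandwidth, the saving is then proportional to the ambient dimension $n$, however small $m$ is. For (c), tangent spaces reduce the number of samples on an irreducible surface by the factor $m+1$, up to $m$ extra samples.

These questions concern ranks with respect to a real variety. Blekherman and Teitler [4] proved that the maximum real rank is at most twice the generic rank. Together with a theorem of Alexander and Hirschowitz [2], this gives $2\lceil r/(m+1)\rceil$ anchors on an irreducible surface, once the bandwidth exceeds a threshold depending on the surface. The leading term of the maximum rank has been found for special varieties, by De Paris [9] for complex ternary forms and by Buczyński and Michałek [6] for three-way tensors. Taveira Blomenhofer and Casarotti [13], building on Ådlandsvik [1], determined the generic rank up to an additive error for invariant varieties in irreducible representations. The present results differ in three ways. **(i)** They give the leading constant for every surface, with no symmetry or genericity assumption. **(ii)** The upper bounds for irreducible surfaces are uniform in the surface. **(iii)** They cover anchors off the surface.

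All results concern exact representation with the exact kernel. We do not bound the weights, and we do not analyze a training algorithm.

### 1.1 Terminology and notation

A *surface* $\mathcal S$ is the zero set of a trigonometric polynomial on $\mathbb R^n/\mathbb Z^n$, with $n\ge2$. Its dimension is $m\ge1$, and it is a *hypersurface* if $m=n-1$. The functions have bandwidth $\Gamma=\{-d,\dots,d\}^n$ with $d\ge1$, and $\gamma=2d+1$ is the side of this cube. The space of real trigonometric polynomials with this bandwidth is $\mathcal T_d$. The imaginary unit is $\mathrm j$.

We write $\mathbb N=\{0,1,\dots\}$ and $[\ell]=\{0,\dots,\ell-1\}$. For a set $J$ of coordinates, $\mathbb N^J$ is the set of exponents supported on $J$. A set $A\subset\mathbb N^m$ is a *lower set* if $a\in A$ and $0\le b\le a$ imply $b\in A$.

### 1.2 Background on anchor points; reinterpretation as a rank problem

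The Dirichlet kernel

$$\kappa_{\mathbf a}(\mathbf x)=\sum_{\mathbf k\in\Gamma}e^{\mathrm j2\pi\mathbf k^T(\mathbf x-\mathbf a)}=\prod_{i=1}^nD(x_i-a_i)$$

satisfies $\langle f,\kappa_{\mathbf a}\rangle=f(\mathbf a)$ for $f\in\mathcal T_d$, in the $L^2$ inner product. Put

$$\mathcal V=\operatorname{span}\{\kappa_{\mathbf x}:\mathbf x\in\mathcal S\},\qquad r=\dim\mathcal V .$$

This is the real form of the feature space of [14]. The *null space* $\mathcal V^\perp\subset\mathcal T_d$ consists of the functions that vanish on $\mathcal S$. Restriction to $\mathcal S$ therefore identifies $\mathcal V$ with $\mathcal T_d|_{\mathcal S}$.

Let $W$ be the least $N$ such that every $f\in\mathcal T_d$ has a representation

$$f(\mathbf x)=\sum_{i=1}^N\alpha_i\kappa_{\mathbf a_i}(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal S,\tag{1}$$

with $\alpha_i\in\mathbb R$ and $\mathbf a_i\in\mathcal S$. Define $W_{\rm free}$ in the same way with $\mathbf a_i\in\mathbb R^n$. Then $W_{\rm free}\le W\le r$. Equation (1) is equivalent to

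$$\langle f,v\rangle=\sum_{i=1}^N\alpha_iv(\mathbf a_i)\quad\text{for all }v\in\mathcal V.\tag{2}$$

The problem is thus to write every linear functional on $\mathcal V$ with few point evaluations.

## 2 Band-limited surfaces of any dimension

Surfaces of every codimension occur, since the common zeros of several real functions are the zeros of their sum of squares. In the coordinates $\cos2\pi x_i$ and $\sin2\pi x_i$, a surface is a real algebraic set. It is *irreducible* if it is not a union of two smaller algebraic sets. Let $X\subset(\mathbb P^1_{\mathbb C})^n$ be the Zariski closure of $\mathcal S$ in the variables $z_i=e^{\mathrm j2\pi x_i}$. We use three standard facts [5, 8, 11].

**(F1)** A surface has finitely many irreducible components. If $\mathcal S$ is irreducible, its proper algebraic subsets, including its singular set, have dimension less than $m$. Near a nonsingular point, and after a permutation of coordinates, $\mathcal S$ is the graph of an analytic map $\chi$ over an open box $U\subset\mathbb R^m$. We call this graph a *patch*. A trigonometric polynomial that vanishes on a patch of an irreducible surface vanishes on the whole surface.

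**(F2)** The variety $X$ has complex dimension $m$, and its components correspond to those of $\mathcal S$. For an irreducible hypersurface, the polynomials in $\mathbf z$ that vanish on $\mathcal S$ are the multiples of one irreducible polynomial $p$.

**(F3)** Let $r(d_1,\dots,d_n)$ be the feature rank when the degree in $x_i$ is at most $d_i$. It is the Hilbert function of $X$ in multidegree $(2d_1,\dots,2d_n)$. Once all $d_i\ge d_0$, it is a polynomial of total degree $m$. Its part $P$ of degree $m$ has nonnegative coefficients and is additive over the $m$-dimensional components. In particular,

$$r=\delta\,d^m/m!+O(d^{m-1}),\tag{3}$$

where $\delta$ is the degree of $X$ in the projective embedding given by $\mathcal T_1$.

## 3 Slices of the feature space

Our upper bounds use only the dimensions of the restrictions to coordinate slices. Let $H\ne0$ be a finite-dimensional space of real analytic functions on an open box $U\subset\mathbb R^m$, possibly unbounded.

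**Definition 1.**

- $w(H)$ is the least $N$ such that every functional on $H$ is a combination of $N$ point evaluations.
- Points $y_1,\dots,y_N$ are *determining* if no nonzero $f\in H$ has $f(y_i)=0$ and $\nabla f(y_i)=0$ for all $i$. The least number of determining points is $g(H)$.
- For $J\subset\{1,\dots,m\}$, $s_J(H)$ is the largest dimension of the restriction of $H$ to a slice on which only the coordinates in $J$ vary.
- $H$ is *$\theta$-thick* if $s_J(H)\le\theta^{|J|-m}\dim H$ for all $J$.

**Proposition 2.** *For every such $H$,*

$$g(H)\le m+\max_J\frac{s_J(H)}{|J|+1},\qquad w(H)\le2g(H).$$

The factor two is that of [4]. The next result improves it when the slices are small.

**Proposition 3.** *If $H$ is $\theta$-thick with $\theta\ge2$, then*

$$g(H)\le\frac{\dim H}{m+1}+m,\qquad w(H)\le c_m\,e^{5m/\sqrt\theta}\,\dim H .$$

The product structure of the exponential features supplies the required thickness.

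**Proposition 4.** *For any patch of an irreducible surface, the space $H=\{f(y,\chi(y)):f\in\mathcal T_d\}$ has dimension $r$ and is $\gamma$-thick. Moreover, $W\le w(H)$.*

The proofs are in Appendices 8.1–8.3.

## 4 Surface recovery from samples with tangents

A sample $\mathbf x$ with its tangent space gives $m+1$ annihilation relations: a function in the null space vanishes at $\mathbf x$, and so do its tangential derivatives.

**Theorem 5 (Irreducible surfaces of any dimension).** *Draw $N\ge\lfloor r/(m+1)\rfloor+m$ independent uniform samples from an irreducible surface. With probability one, the functions in $\mathcal T_d$ that satisfy these relations are exactly the functions in $\mathcal V^\perp$. This fails for every choice of $N<r/(m+1)$ nonsingular points.*

If $\mathcal S$ is the common zero set of functions in $\mathcal T_d$, the sum of squares of a basis of $\mathcal V^\perp$ then recovers $\mathcal S$, as in [14]. For example, an irreducible hypersurface with minimal bandwidth $3\times3\times3$ has $r=26$ at $d=1$. Ten samples with normals replace the 26 samples used in [14].

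## 5 Representation of functions on surfaces

### 5.1 Lower bounds

There are two obstructions. One is the number of parameters. The other comes from functionals that live on the complex zeros of a polynomial with no real zeros.

**Proposition 6.** *Every surface satisfies $W\ge r/(m+1)$ and $W_{\rm free}\ge r/(n+1)$. For a fixed surface and $d\to\infty$,*

$$W\ge2^{1-m}r-O(d^{m-1}).$$

The proof is in Appendix 8.4.

### 5.2 Width theorems

We now give matching upper bounds in three settings. The proofs are in Appendices 8.5 and 8.6.

#### 5.2.1 Case 1: Irreducible surfaces

**Theorem 7.** *For every irreducible surface and every $d\ge1$,*

$$W\le\min\Big\{c_m\,e^{5m/\sqrt\gamma}\,r,\ \ \frac{2r}{m+1}+2m\Big\}.$$

*The anchors can be taken in any prescribed patch.*

The bound depends on the surface only through $m$ and $r$.

#### 5.2.2 Case 2: Unions of irreducible surfaces at large bandwidth

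**Theorem 8.** *For every fixed surface of dimension $m\ge1$, as $d\to\infty$,*

$$c_m-O(d^{-1})\le\frac Wr\le c_m+O(d^{-1/2}).$$

*If $m=1$, then $W=r-O(1)$.*

#### 5.2.3 Case 3: Hypersurfaces in high dimensions

The first bound in Theorem 7 is close to $c_mr$ only when $\gamma\gg m^2$. Patch models have many variables and a small bandwidth. The following result covers that regime for hypersurfaces.

**Theorem 9.** *There is an absolute constant $C$ such that, for all $n\ge2$, all $d\ge1$ and every irreducible hypersurface,*

$$\frac r{n+1}\le W_{\rm free}\le W\le\Big(1+C\sqrt{\frac{\log n}{n}}\Big)\frac rn .$$

Since $r\le\gamma^n$, a large rank forces $n$ or $\gamma$ to be large. Proposition 6 and Theorems 7 and 9 therefore combine as follows. For each $\varepsilon>0$ there is $r_0$ such that

$$r/n\le W\le(1+\varepsilon)\,r/n$$

for every irreducible hypersurface with $n\ge4$ and $r\ge r_0$.

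### 5.3 Anchor points off the surface

For $J\subset\{1,\dots,n\}$, let $r_J$ be the feature rank of the projection of $\mathcal S$ onto the coordinates in $J$, with $r_\emptyset=1$.

**Theorem 10.** *Let $\mathcal S$ be any surface.*

1. *For every $d\ge1$,*
$$W_{\rm free}\le2n+2\max_J\frac{r_J}{|J|+1}.$$
2. *Suppose $\mathcal S$ is invariant under a transitive group of coordinate permutations, such as the cyclic shifts. Then for all large enough $d$,*
$$\frac r{n+1}\le W_{\rm free}\le\frac{2r}{n+1}+2n .$$
3. *If $\theta=r/\gamma^{n-1}\ge2$, then $W_{\rm free}\le c_n\,e^{5n/\sqrt\theta}\,r$.*

The proof is in Appendix 8.7. In part 2, keeping the anchors on the surface costs a factor of at least $(n+1)/(2m+2)-o(1)$. Some hypothesis is needed there. If $\mathcal S$ is a coordinate subtorus, every kernel restricts to a multiple of a kernel anchored on $\mathcal S$, so $W_{\rm free}=W$.

Part 3 applies to an irreducible hypersurface whose polynomial $p$ has degree $k_i\le2d$ in $z_i$, with $\max k_i\ge2$. In that case $r=\gamma^n-\prod_i(\gamma-k_i)$, so $\theta\ge\max k_i$. For fixed $n\ge3$, it follows that $W_{\rm free}\sim r/(n+1)$ as $\max k_i\to\infty$.

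## 6 Illustration on a curve

Consider the curve of constant patches, $\mathcal S=\{(t,\dots,t)\}$. The restrictions of $\mathcal T_d$ are the trigonometric polynomials of degree at most $nd$ in $t$. Hence $r=2nd+1$ and $r_J=2|J|d+1$.

Given $2nd-1$ points, Hermite interpolation provides such a polynomial that vanishes at all of them and has nonzero derivative at $t=0$. The functional $f\mapsto f'(0)$ therefore needs at least $2nd$ evaluations on $\mathcal S$. On the other hand, $r_J/(|J|+1)\le2d$ for all $J$. For every $n$ and $d$ we obtain

$$W\ge2nd,\qquad W_{\rm free}\le4d+2n .$$

When $d=n$, some function needs at least $2n^2$ hidden units on the curve, while every function needs at most $6n$ unrestricted units.

## 7 Conclusion

For anchors on the surface, the possible saving at large bandwidth depends only on the dimension of the surface. There is none to leading order for curves, a factor two for $m=2$, and a factor $m+1$ for $m\ge3$. Unrestricted anchors can save a factor proportional to the ambient dimension. We leave open whether the factor two in part 2 of Theorem 10 can be removed, and how these counts change when the weights must be of moderate size.

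## 8 Appendix

### 8.1 Proof of Proposition 2

The first lemma is the familiar passage to leading Taylor exponents, which also underlies Okounkov bodies; see [3].

**Lemma 11.** *Fix a monomial order $\prec$ on $\mathbb N^m$. There is a lower set $A$ with $|A|=\dim H$ such that, for every $y_0$ in a dense open subset of $U$, the space $H$ has a basis*

$$f_a(y)=(y-y_0)^a+\text{terms with exponents}\succ a,\qquad a\in A.$$

*Moreover, $|A\cap\mathbb N^J|\le s_J(H)$ for every $J$.*

*Proof.* Let $\mathbf f$ be the vector formed by a basis of $H$. Work over the fraction field of the analytic functions on $U$. Let $A$ consist of those $a$ for which $\partial^a\mathbf f$ is not a combination of the $\partial^b\mathbf f$ with $b\prec a$. Differentiating such a relation shows that $a\notin A$ implies $a+e_i\notin A$. Hence $A$ is a lower set.

By analyticity, the derivatives of $\mathbf f$ at a point span $\mathbb R^{\dim H}$. Since $\prec$ is a well-order, the vectors $\partial^a\mathbf f$ with $a\in A$ form a basis over the fraction field. Every other $\partial^b\mathbf f$ is a combination of those with $a\prec b$.

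Take $y_0$ where the determinant of this basis is nonzero. By Cramer's rule, the coefficients of these combinations are analytic at $y_0$. The basis of $H$ dual to the functionals $f\mapsto\partial^af(y_0)/a!$, $a\in A$, then has the stated form. The $f_a$ with $a\in\mathbb N^J$ keep their distinct least exponents on the $J$-slice through $y_0$, so they are independent there. ∎

We call $A$ the *staircase* of $H$. It is the set of least Taylor exponents at $y_0$ of the nonzero elements of $H$.

For $0\ne H'\subset H$, let $\rho(H')$ be the maximum over $y$ of the rank of $f\mapsto(f(y),\nabla f(y))$ on $H'$. Put

$$\mu=\max_{0\ne H'\subset H}\frac{\dim H'}{\rho(H')}\ge1.$$

The next proof is the stationarity argument of [1, 13], with a bound on $\mu$ in place of the group action in [13].

**Lemma 12.** $g(H)\le\lfloor\mu\rfloor+m$.

*Proof.* Let $T_y\subset H^*$ be spanned by the value and the first derivatives at $y$. For a tuple $x$ of points, let $E(x)$ be the sum of their spaces $T$. Call a tuple *general* if each of its subtuples maximizes $\dim E$ among tuples of the same length. By analyticity, almost every tuple is general.

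For general $(x,y)$ with $x$ of length $N-1$, put

$$\Delta_N=\dim E(x,y)-\dim E(x)=\dim T_y-\dim(T_y\cap E(x)).$$

These integers are nonincreasing and at most $m+1$. We claim that $\Delta_N=\Delta_{N+1}=\Delta>0$ implies $\mu\ge N+1$.

Under this assumption, adding one point to $x$ does not change $T_y\cap E(x)$, provided the whole tuple is general. Exchanging points one at a time gives

$$T_y\cap E(x)=T_y\cap E(\tilde x)\tag{4}$$

whenever $x$ and $\tilde x$ have length $N-1$ and $(x,\tilde x,y)$ is general.

By Fubini's theorem, we can fix $\tilde x$ and a set $\Omega\subset U$ of full measure so that, for each $y\in\Omega$, the tuple $(x,\tilde x,y)$ is general for almost every $x$. Let

$$Z=\sum_{y\in\Omega}\big(T_y\cap E(\tilde x)\big).$$

Finitely many summands span $Z$, so (4) gives $Z\subset E(x)$ for almost every $x$. Using (4) again, $T_y\cap Z=T_y\cap E(\tilde x)$ for $y\in\Omega$. The annihilator $H'\subset H$ of $Z$ therefore has $\rho(H')=\Delta$.

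Choose a general tuple of $N+1$ points such that $Z\subset E(x)$ for each subtuple $x$ of length $N-1$. Modulo $Z$, each of its spaces $T$ adds $\Delta$ dimensions to the sum of the other $N$. Hence $\dim H'=\dim H^*/Z\ge(N+1)\Delta$, which proves the claim.

From $N=\lfloor\mu\rfloor$ on, the $\Delta_N$ thus decrease strictly until they vanish. So $\Delta_{\lfloor\mu\rfloor+m+1}=0$. For almost every $x$ of length $\lfloor\mu\rfloor+m$, the space $E(x)$ then contains almost every $T_y$, and so equals $H^*$. ∎

*Proof of Proposition 2.* Apply Lemma 11 to a subspace $H'\neq0$, with an order that refines total degree. Take $y_0$ where the rank $\rho(H')$ is attained. The staircase has exactly $\rho(H')$ elements of degree at most one. These are $0$ and the unit vectors indexed by some set $J$. Being a lower set, the staircase lies in $\mathbb N^J$. Thus $\dim H'\le s_J(H)$ and $\rho(H')=|J|+1$. Lemma 12 gives the first inequality. The second is part 1 of Lemma 13 below. ∎

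### 8.2 Proof of Proposition 3

#### 8.2.1 Regular zeros

Consider the map

$$F(\alpha,y)=\sum_{i=1}^N\alpha_i\,\mathrm{ev}_{y_i}\in H^*,$$

where $\mathrm{ev}_y$ is evaluation at $y$. A *regular zero* is a zero of $F$ at which $dF$ is onto. Let $\omega(H)$ be the least $N$ for which one exists. Regular decompositions of zero are used for tensors in [6].

A zero with nonzero weights and determining points is regular. By the inverse function theorem, regular zeros persist under $C^1$-small perturbations of $F$. They also survive passing to a subspace of $H$, changing variables, and multiplying $H$ by a function that is nonzero at the points.

For a finite set $A\subset\mathbb N^m$, we write $g(A)$ and $\omega(A)$ for the values on the span of the monomials $y^a$, $a\in A$, over $(0,\infty)^m$. By the remarks above, $\omega(A)$ is monotone in $A$ and invariant under translation. Part 3 of the next lemma adapts the tropical method of Draisma [10].

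**Lemma 13.**

1. $w(H)\le\omega(H)\le2g(H)$.
2. *If $A$ is the lexicographic staircase of $H$, then $\omega(H)\le\omega(A)$.*
3. *If a hyperplane $a_i=c$ with $c\notin\mathbb Z$ splits a finite set $A$ into $A'$ and $A''$, then $\omega(A)\le\omega(A')+\omega(A'')$.*

*Proof.* (1) If $F$ has a regular zero, its image contains a neighborhood of $0$. The image is a cone, so it is all of $H^*$. To obtain a regular zero, take each of $g(H)$ determining points twice, with weights $1$ and $-1$.

(2) Take an integer $K>\max_{a\in A}|a|_1$ and put $\beta_i=K^{m-i}$. If $a\in A$ and $b\succ a$, then $\beta^Tb>\beta^Ta$. Hence, as $\epsilon\to0$,

$$\epsilon^{-\beta^Ta}f_a\big(y_0+(\epsilon^{\beta_1}\xi_1,\dots,\epsilon^{\beta_m}\xi_m)\big)\longrightarrow\xi^a$$

in $C^1$ on compact sets. A regular zero for $A$ therefore gives one for $H$.

(3) Let $A'$ be the side with $a_i<c$. Use two groups of points, of sizes $\omega(A')$ and $\omega(A'')$. Let $F'_a$ and $F''_a$ be their weighted sums of $y^a$. In the first group, multiply the $i$-th coordinates by $\epsilon$ and the weights by $\epsilon^{-c}$. In the second, use $\epsilon^{-1}$ and $\epsilon^c$. The $a$-th component of $F$ becomes

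$$\epsilon^{a_i-c}F'_a+\epsilon^{c-a_i}F''_a .$$

After multiplication by $\epsilon^{|a_i-c|}$, this tends to $F'_a$ for $a\in A'$ and to $F''_a$ for $a\in A''$. The limit is a product of two maps with regular zeros. Its regular zero persists for small $\epsilon$. ∎

#### 8.2.2 Two constructions

The second construction uses the aliasing argument of multichannel sampling [12]. All shifts of a fine enough grid integrate a trigonometric polynomial exactly, so the shifted grids can be made to cancel.

**Lemma 14.**

1. *For a nonempty finite set $B\subset\mathbb N^{m-t}$, we have $\omega([\ell]^t\times B)\le(\ell^t+1)\,g(B)$.*
2. *For odd $\ell\ge3$, we have $\omega([\ell]^m)\le c_m\,e^{2m/\ell}\,\ell^m$.*

*Proof.* (1) Let $u_1,\dots,u_L$, with $L=\ell^t$, be a product grid in $(0,\infty)^t$ with $\ell$ values in each coordinate. Let $u_0$ share no coordinate with the grid. Lagrange interpolation gives a relation $\sum_{i=0}^L\alpha_i\mathrm{ev}_{u_i}=0$ on the monomials of $[\ell]^t$, with all $\alpha_i\ne0$.

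Take determining points $v_1,\dots,v_{g(B)}$ for $B$, and give $(u_i,v_k)$ the weight $\alpha_i$. This is a zero of $F$. If $f$ and $\nabla f$ vanish at all these points, then each $f(u_i,\cdot)$ is zero, and so $f=0$. The zero is therefore regular.

(2) First, every $2$-thick space satisfies

$$g(H)\le\frac{\dim H}{m+1}+m.\tag{5}$$

This follows from the first inequality of Proposition 2, since $2^k(m+1-k)\ge m+1$ for $0\le k\le m$.

Write $\ell=2q-1$ and $B=[2]^{m-1}\times[\ell]$. The monomials of $B$ span a $2$-thick space. Put $G=\max\{g(B),\ell+1\}$. By (5) and $2^{m-1}c_m\ge1$,

$$G\le2^{m-1}\ell\,c_m\,(1+m/\ell).$$

Consider the real functions

$$f(\varphi,v)=\sum_{\|k\|_\infty<q}f_k(v)\,e^{\mathrm j2\pi k^T\varphi},\qquad\varphi\in\mathbb R^{m-1},\ v\in\mathbb R,\ \deg f_k<\ell .$$

Let $\zeta(\varphi)=(e^{-\mathrm j2\pi q\varphi_1},\dots,e^{-\mathrm j2\pi q\varphi_{m-1}})$. Choose $G$ points $(\varphi^i,v_i)$, with distinct $v_i$, such that the points $(\zeta(\varphi^i),v_i)$ are determining for the complex span of the monomials of $B$. This is possible because $G\ge g(B)$ and a nonzero polynomial cannot vanish on a product of circles and lines.

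Take all the points $(\varphi^i+s/q,\,v_i)$ with $s\in[q]^{m-1}$, and give them the weights

$$\alpha_i=\prod_{i'\ne i}(v_i-v_{i'})^{-1}.$$

The weighted sum of $f$ is $q^{m-1}\sum_i\alpha_if_0(v_i)$. This is a multiple of a divided difference of order $G-1\ge\ell$, so it is zero.

Suppose $f$ and $\nabla f$ vanish at all these points. For $\sigma\in[q]^{m-1}$, let $f^\sigma$ be the part of $f$ with frequencies $k\equiv\sigma\pmod q$. It is a combination of the translates of $f$ by the vectors $s/q$, so it vanishes with its gradient at each $(\varphi^i,v_i)$. Each entry of such a frequency is the corresponding entry of $\sigma$, or that entry minus $q$. Thus

$$f^\sigma=e^{\mathrm j2\pi\sigma^T\varphi}\,Q(\zeta(\varphi),v)$$

for a polynomial $Q$ with exponents in $B$. Our choice of points forces $Q=0$. Hence $f=0$, and the zero is regular.

It remains to pass to monomials. Choose $\varphi^*$ different, modulo one, from all angular coordinates of the points. Substitute $y_i=R+\cot\pi(\varphi_i-\varphi^*)$ for $i<m$ and $y_m=R+v$, and divide by $\prod_{i<m}\sin^{\ell-1}\pi(\varphi_i-\varphi^*)$. The space becomes the span of the monomials of $[\ell]^m$. For large $R$, the points lie in the positive orthant. Their number is

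$$q^{m-1}G\le c_m\ell^m(1+1/\ell)^{m-1}(1+m/\ell)\le c_m\,e^{2m/\ell}\,\ell^m.\qquad∎$$

#### 8.2.3 Tiling the staircase

*Proof of Proposition 3.* The first inequality is (5). For the second, let $A$ be the lexicographic staircase of $H$. Let $\ell\ge3$ be the odd integer in $[\sqrt\theta,\sqrt\theta+2)$. Cut $\mathbb N^m$ into the cubes $u+[\ell]^m$ with $u\in\ell\mathbb N^m$. Such a cube meets $A$ only if $u\in A$.

For the corners $u\in A$ with support exactly $J$, the sets $u-[\ell]^J$ are disjoint subsets of $A\cap\mathbb N^J$. By Lemma 11 and thickness, the number of cubes that meet $A$ is at most

$$\sum_J\ell^{-|J|}\theta^{|J|-m}\dim H=\Big(\frac1\ell+\frac1\theta\Big)^m\dim H .$$

Lemmas 13 and 14 give

$$w(H)\le c_m\,e^{2m/\ell+m\ell/\theta}\dim H\le c_m\,e^{5m/\sqrt\theta}\dim H.\qquad∎$$

### 8.3 Proofs of Proposition 4 and Theorem 5

*Proof of Proposition 4.* By (F1), restriction to the patch identifies $\mathcal V$ with $H$. So $\dim H=r$, and (2) gives $W\le w(H)$.

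Let $I=\{1,\dots,m\}\setminus J$. Suppose $f_1,\dots,f_s\in\mathcal T_d$ are independent on the slice $y_I=c$ of the patch. After substituting $\mathbf x_I=c$, we may assume that they do not depend on $\mathbf x_I$. They remain independent on all nearby slices.

Suppose $\sum_ku_k(\mathbf x_I)f_k=0$ on the patch, where the $u_k$ are trigonometric polynomials of degree at most $d$ in each variable. Then each $u_k$ vanishes near $c$, and hence identically. All such sums belong to $\mathcal T_d$, so $r\ge\gamma^{|I|}s$. ∎

*Proof of Theorem 5.* By Propositions 3 and 4, some $N$ points of a patch give relations of rank $r$. On the nonsingular set, the tangent spaces are the kernels of a polynomial matrix of constant rank. The tuples of nonsingular points with rank below $r$ therefore lie in a proper algebraic subset of the irreducible set $\mathcal S^N$. That subset has measure zero, as do the tuples containing a singular point. If $N<r/(m+1)$, there are fewer than $r$ relations. ∎

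### 8.4 Proof of Proposition 6

The functionals in (2) with $N$ anchors on $\mathcal S$ form a semialgebraic set of dimension at most $N(m+1)$. With unrestricted anchors, the dimension is at most $N(n+1)$. This proves the first two bounds.

For the third, we adapt the Hilbert function argument of [7]. Choose $\eta\in\mathcal T_1$ close to the constant $1$, so that it has no real zeros. Such polynomials are Zariski dense in $\mathcal T_1\otimes\mathbb C$, so we may assume that $\eta=0$ is a general hyperplane section of $X$. By Bertini's theorem [11], this section is reduced, of dimension $m-1$ and degree $\delta$. None of its $(m-1)$-dimensional components lies in the complement of $(\mathbb C^*)^n$. Put

$$Y=\{\mathbf z\in X\cap(\mathbb C^*)^n:\eta(\mathbf z)=0\},\qquad h(i)=\dim_{\mathbb C}(\mathcal T_i\otimes\mathbb C)|_Y .$$

For large $i$, $h(i)$ is a polynomial with leading term $\delta\,i^{m-1}/(m-1)!$.

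Let $\mathcal L$ be the space of real functionals on $\mathcal T_d$ that vanish on $\mathcal V^\perp$ and on $\eta\mathcal T_{d-1}$. Its complexification contains the evaluations at points of $Y$. For $\lambda\in\mathcal L\otimes\mathbb C$ and $0\le i\le d$, consider the bilinear form

$$M_i(u,v)=\lambda(uv),\qquad u\in\mathcal T_i,\ v\in\mathcal T_{d-i}.$$

For $i\le d/2$, choose $h(i)$ points of $Y$ whose evaluations are independent on $\mathcal T_i$. They are then independent on $\mathcal T_{d-i}$ too. If $\lambda$ is the sum of these evaluations, $M_i$ has rank $h(i)$. So the condition $\operatorname{rank}M_i\ge h(i)$ defines a nonempty Zariski open subset of $\mathcal L\otimes\mathbb C$. Since $\mathcal L$ is Zariski dense, a single real $\lambda$ satisfies

$$\operatorname{rank}M_i\ge h(\min\{i,d-i\})\qquad\text{for all }0\le i\le d.$$

By (2), $\lambda$ is a combination of evaluations on a set $Z\subset\mathcal S$ with $|Z|\le W$. This identity holds on all of $\mathcal T_d$, since both sides vanish on $\mathcal V^\perp$. Put $e_i=\dim\mathcal T_i|_Z$ and $e_{-1}=0$.

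In its first argument, $M_i$ factors through $\mathcal T_i|_Z$ and vanishes on $(\eta\mathcal T_{i-1})|_Z$. The latter space has dimension $e_{i-1}$, because $\eta$ has no zero on $Z$. Hence $e_i-e_{i-1}\ge\operatorname{rank}M_i$, and

$$W\ge e_d\ge\sum_{i=0}^dh(\min\{i,d-i\})=\frac{2\delta\,(d/2)^m}{m!}+O(d^{m-1}).$$

Comparison with (3) completes the proof. ∎

### 8.5 Proofs of Theorems 7 and 8

Theorem 7 follows from Propositions 2, 3 and 4.

For Theorem 8, let $\mathcal S_1,\dots,\mathcal S_k$ be the irreducible components. Then $\mathcal V=\sum_i\mathcal V(\mathcal S_i)$. By (2), each element of $\mathcal V(\mathcal S_i)$ equals a combination of $W(\mathcal S_i)$ kernels anchored on $\mathcal S_i$. Hence $W\le\sum_iW(\mathcal S_i)$.

Components of dimension less than $m$ contribute $O(d^{m-1})$. By (F3), the ranks of the other components sum to $r+O(d^{m-1})$. Applying Theorem 7 to them gives the upper bound. The lower bound and the statement for curves follow from Proposition 6 and $W\le r$. ∎

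### 8.6 Proof of Theorem 9

Only the last inequality is left to prove. Since $W\le r$, we may assume that $n$ exceeds an absolute constant. All implied constants below are absolute.

Number the variables so that those absent from $p$ come first. Choose a patch on which $\partial p/\partial z_i\ne0$ for every variable that occurs in $p$. This is possible by (F1) and (F2). The normal is proportional to the vector $(z_i\,\partial p/\partial z_i)_i$, so we may take the patch to be a graph over the first $m=n-1$ coordinates. Let $H$ be as in Proposition 4, and let $A$ be its lexicographic staircase at a point $y_0$.

**A general estimate.** Put $\tau=\lceil\log_3n\rceil$ and $s=4\tau+1$. Let $1\le t\le\tau$, $\ell\le\gamma$ and $L=\ell^t$. For $u\in\mathbb N^t$, define the lower set

$$B_u=\{b\in\mathbb N^{m-t}:(u,b)\in A\}.$$

These sets shrink as $u$ increases. Cut $A$ into blocks of side $\ell$ in the first $t$ coordinates. The block with corner $u$ lies in a translate of $[\ell]^t\times B_u$. By Lemmas 13 and 14,

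$$W\le(L+1)\sum_{u\in\ell\mathbb N^t,\ B_u\ne\emptyset}g(B_u).$$

A slice on which only $y_1,\dots,y_t$ vary involves only the variables $x_1,\dots,x_t,x_n$. By Lemma 11, at most $\gamma^{t+1}$ of the sets $B_u$ are therefore nonempty.

The slice dimensions of the monomial space of $B_u$ are the numbers $|B_u\cap\mathbb N^J|$. If $|J|+1<n-s$, such a number is at most $|A\cap\mathbb N^J|\le r\gamma^{-s}$. Proposition 2 thus gives

$$g(B_u)\le\frac{|B_u|}{n-s}+r\gamma^{-s}+n.$$

The last two terms contribute at most $2\gamma^{2\tau+1}(r\gamma^{-s}+n)$ to $W$. This is at most $3r/n^2$ for large $n$, because $\gamma\ge3$ and $r\ge\gamma^{n-1}$. Hence

$$W\le\Big(1+\frac1L\Big)\frac{\Sigma}{n-s}+\frac{3r}{n^2},\qquad\Sigma=L\sum_{u\in\ell\mathbb N^t}|B_u|.\tag{6}$$

**Large bandwidth.** Suppose $\gamma\ge n/(6\ln n)$. Take $t=1$ and $\ell=\lceil\sqrt\gamma\rceil$. For $u\ge\ell$, monotonicity gives $\ell|B_u|\le\sum_{u-\ell<v\le u}|B_v|$. Thickness gives $|B_0|\le r/\gamma$. So $\Sigma\le r(1+\ell/\gamma)$, and (6) gives the result.

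**Small bandwidth.** Suppose $\gamma<n/(6\ln n)$. Take $\ell=\gamma$ and the least $t$ with $\gamma^t\ge n$. Then $t\le\tau$ and $n\le L\le n^2$. Let $H_0$ be the restriction of $H$ to the slice through $y_0$ on which $y_1,\dots,y_t$ are fixed. We first show that

$$L\dim H_0\ge(1-n^{-3})\,r.\tag{7}$$

If $z_1,\dots,z_t$ are absent from $p$, the graph does not depend on $y_1,\dots,y_t$, and $r=L\dim H_0$.

Otherwise, $p$ involves all of $z_{t+1},\dots,z_n$. The slice is then a connected analytic hypersurface in $\mathbb R^{n-t}$ that is locally a graph over each coordinate hyperplane. The polynomials in $z_{t+1},\dots,z_n$ that vanish on it form a prime ideal. This ideal contains a nonzero specialization of $p$. Each of its nonzero elements involves every variable, since otherwise it would vanish on an open subset of a torus. The ideal therefore has height one, and is generated by one polynomial that involves every variable. Counting its multiples gives

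$$\dim H_0\ge\gamma^{n-t}-(\gamma-1)^{n-t}.$$

Since $r\le\gamma^n$ and $(1-1/\gamma)^{n-t}\le e^{-n/(2\gamma)}\le n^{-3}$, we obtain (7).

Each nonzero element of $H_0$ is the restriction of some $f\in\mathcal T_d$ that does not depend on $x_1,\dots,x_t$. The lexicographically least exponent of $f$ on the patch has the form $(0,b)$, and $\dim H_0$ different values of $b$ arise. For $u\in[\gamma]^t$, multiply $f$ by

$$\prod_{i\le t}\sin^{u_i}\!\big(\pi(x_i-y_{0,i})\big)\,\cos^{2d-u_i}\!\big(\pi(x_i-y_{0,i})\big).$$

The product lies in $\mathcal T_d$ and has least exponent $(u,b)$. The first block of $A$ thus has at least $L\dim H_0$ elements. By (7), the other blocks together have at most $r/n^3$ elements. Thickness gives $L|B_0|\le r$, so

$$\Sigma\le r+Lr/n^3\le r(1+1/n).$$

Now (6) gives $W\le(1+O(\log n/n))\,r/n$. ∎

### 8.7 Proof of Theorem 10

Regard $\mathcal V$ as a space of analytic functions of the anchor $\mathbf a\in\mathbb R^n$. By (2), $W_{\rm free}=w(\mathcal V)$.

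(1) On a slice where only $\mathbf a_J$ varies, $\kappa_{\mathbf x}(\mathbf a)$ is a constant multiple of $\prod_{i\in J}D(a_i-x_i)$. Hence $s_J(\mathcal V)\le r_J$, and Proposition 2 applies in dimension $n$.

(2) Let $P$ be as in (F3), and let $\mathbf 1_J$ be the indicator vector of $J$. Using degree $d$ on $J$ and degree $d_0$ elsewhere gives

$$r_J\le P(\mathbf 1_J)\,d^m+O(d^{m-1}).$$

The form $P$ has degree $m$ and nonnegative coefficients. Comparing monomials gives

$$P(\mathbf 1_J)\le\frac1m\sum_{i\in J}\partial_iP(\mathbf 1).$$

By transitivity, all $n$ partial derivatives at $\mathbf 1$ are equal. Euler's identity then gives $P(\mathbf 1_J)\le(|J|/n)P(\mathbf 1)$. For $|J|<n$,

$$\frac{|J|}{n(|J|+1)}<\frac1{n+1}.$$

For large $d$, the maximum in part 1 is therefore attained at the full set of coordinates, where it equals $r/(n+1)$. The lower bound is in Proposition 6.

(3) Since $\theta\le\gamma$, for $|J|<n$ we have

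$$s_J(\mathcal V)\le\gamma^{|J|}\le\theta^{|J|-n}\,r.$$

So $\mathcal V$ is $\theta$-thick, and Proposition 3 applies in dimension $n$. ∎

## References

[1] B. Ådlandsvik, *Joins and higher secant varieties*, Math. Scand., 61 (1987), pp. 213–222.

[2] J. Alexander and A. Hirschowitz, *An asymptotic vanishing theorem for generic unions of multiple points*, Invent. Math., 140 (2000), pp. 303–325.

[3] D. Anderson, *Okounkov bodies and toric degenerations*, Math. Ann., 356 (2013), pp. 1183–1202.

[4] G. Blekherman and Z. Teitler, *On maximum, typical and generic ranks*, Math. Ann., 362 (2015), pp. 1021–1031.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] J. Buczyński and M. Michałek, *The asymptotics of maximal rank of three-way tensors*, arXiv:2611.34052, 2026.

[7] E. Carlini, M. V. Catalisano, and A. V. Geramita, *The solution to the Waring problem for monomials and the sum of coprime monomials*, J. Algebra, 370 (2012), pp. 5–14.

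[8] F. Castillo, Y. Cid-Ruiz, B. Li, J. Montaño, and N. Zhang, *When are multidegrees positive?*, Adv. Math., 374 (2020), 107382.

[9] A. De Paris, *The asymptotic leading term for maximum rank of ternary forms of a given degree*, arXiv:1510.08048, 2015.

[10] J. Draisma, *A tropical approach to secant dimensions*, J. Pure Appl. Algebra, 212 (2008), pp. 349–363.

[11] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[12] A. Papoulis, *Generalized sampling expansion*, IEEE Trans. Circuits Syst., 24 (1977), pp. 652–654.

[13] A. Taveira Blomenhofer and A. Casarotti, *Nondefectivity of invariant secant varieties*, arXiv:2312.12335, 2023.

[14] Q. Zou and M. Jacob, *Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks*, arXiv:2005.12860, 2020.
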